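# One Map and One Station Determine a Spatial Factor Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a spatial factor copula can be estimated without spatial replicates. One realization of the field contains a single draw of the common factor, and a record from one station says nothing about spatial dependence. We show that the two together nevertheless determine the copula, for an arbitrary factor distribution and an arbitrary continuous margin. If the margin is known, one realization is enough. For a map with $n$ sites, a record of length $m$ and a known correlation function, we find the minimax error in terms of $N=\min(m,n)$ and attain it with a rank-based estimator. The error is $N^{-1/4+o(1)}$ for bounded factors and $N^{-(\alpha-2)/(4\alpha-4)+o(1)}$ for Weibull tails with shape $\alpha>2$. For tails heavier than Gaussian, it is governed by the probability that the factor exceeds $(2\log N/\log\log N)^{1/2}$. In the exponential factor model, all parameters, including those of the correlation function, can be estimated at the rate $N^{-1/2+o(1)}$.

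**Some key words:** analytic continuation; copula; infill asymptotics; minimax rate; non-ergodic random field; quadratic variation.

**Short title:** One Map and One Station

## 1 Introduction

Spatial data often consist of a few finely resolved maps, such as satellite images, and of long records at a few stations. Models for non-Gaussian dependence, however, are usually fitted to many replicates of the whole field. It is therefore useful to know which replicates are really needed.

Krupskii, Huser and Genton (2018) introduced the copula of the process
$$W(\mathbf s)=Z(\mathbf s)+V_0,\tag{1}$$
where $Z$ is Gaussian and $V_0$ is an independent common factor. The distribution of $V_0$ produces all tail dependence and asymmetry in this model. Because $V_0$ is drawn only once per realization, the process is not ergodic, and they concluded that replicates are necessary for consistency. Genton and Zhang (2012) had found the same obstacle for skew-Gaussian fields, and the review of Bücher and Klein (2026) notes that inference from one realization typically relies on ergodicity. Nag, Gunawan and Klein (2026) learn the factor distribution without a parametric family, again from replicates.

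The closest idea to ours is due to Pearse, Gunawan and Cressie (2025, Supplement S3). They suggest that the marginal transformation of a Student's $t$ copula model may reveal its degrees of freedom from one realization. Their argument is informal and concerns a parametric model. We are not aware of earlier identifiability results or rates for an unknown factor distribution in this setting.

Our starting point is that the copula of (1) uses the factor distribution twice: to draw $V_0$, and to transform $W$ to the uniform scale. The first use yields one number. The second acts at every site, and it makes the roughness of the map depend on its level. This dependence is analytic, so the levels visited by one map determine it at all levels. We show that this identifies the copula, and we determine how stable the identification is.

Several of our tools are established. Estimating a level-dependent scale over the range of a path goes back at least to Florens-Zmirou (1993). Second-order and localized quadratic variations were developed by Istas and Lang (1997) and Anderes and Chatterjee (2009). Stable extrapolation of analytic functions was studied by Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019). Hermite perturbations and moment matching are standard in lower bounds for Gaussian mixtures; see Kim (2014) and Wu and Yang (2020).

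Section 2 describes the data and treats identifiability. Section 3 presents the estimator, the minimax rates and the exponential factor model. Section 4 discusses limitations, and the Appendix contains all proofs.

## 2 The Common Factor Model Without Spatial Replicates

### 2.1 Model and data

We take $\mathbf s\in[0,1]^2$ and let $Z$ be a continuous standard Gaussian field with the powered-exponential correlation function
$$\rho(h)=\exp(-\theta_Zh^\nu),\qquad \theta_Z>0,\quad 0<\nu<2.$$
We write $\mu$ for the distribution of $V_0$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. Then $W(\mathbf s)$ has distribution function $F_\mu=\Phi*\mu$ and density $f_\mu$. The observed field is
$$Y(\mathbf s)=G^{-1}\{U(\mathbf s)\},\qquad U(\mathbf s)=F_\mu\{W(\mathbf s)\},$$
where $G$ is an arbitrary continuous distribution function, the same at all sites. The data have two independent parts:

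- a *map*, which is one realization of $Y$ on the grid $\{n^{-1/2},2n^{-1/2},\ldots,1\}^2$ of $n$ sites;
- a *record*, which is a sample $Y_1,\ldots,Y_m$ from $G$, such as independent measurements at one station.

All limits are taken as $N=\min(m,n)\to\infty$. We fix $p\ge2$ distinct sites $\mathbf t_1,\ldots,\mathbf t_p$ and denote the copula of the field at these sites by $C_\mu$. A translation of $\mu$ does not change $C_\mu$.

### 2.2 Identifiability

The distribution of the record does not involve the copula. If $G$ is unknown, the map alone does not identify the copula either, however fine the grid.

**Proposition 1.** Fix $\rho$. For any $\mu_0$, $\mu_1$ and $G_0$, there is a margin $G_1$ such that the distributions of the path $\{Y(\mathbf s):\mathbf s\in[0,1]^2\}$ under $(\mu_0,G_0)$ and $(\mu_1,G_1)$ are mutually absolutely continuous.

Knowledge of the margin changes this. We say that $\mu$ has *no Gaussian component* if it is not the convolution of a distribution with a nondegenerate normal distribution.

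**Proposition 2.** Let $G$ be known, and let $\mu$, $\theta_Z$ and $\nu$ be unknown. With probability one, a single path of $Y$ on any nonempty open set determines $\nu$ and, up to translation, the distribution of $W(\mathbf s)/\theta_Z^{1/2}$. If $\theta_Z$ is known, or if $\mu$ is known to have no Gaussian component, then the path determines all finite-dimensional copulas of the field. There is no Gaussian component whenever $V_0=V_1-V_2$ with $V_1,V_2\ge0$ independent.

The last condition covers the exponential, Weibull and Pareto factor models of Krupskii et al. (2018).

*Remark 1.* The realized value of $V_0$ cannot be recovered, even when $\mu$ and the whole path of $W$ are known, because the distributions of $Z+v$, $v\in\mathbb R$, are mutually absolutely continuous. One path thus reveals the distribution of the factor, but not the one value drawn from it.

## 3 Rank-Based Estimation

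### 3.1 The estimator and its local accuracy

We rank the map within the record, setting $\widehat U(\mathbf s)=m^{-1}\#\{i:Y_i\le Y(\mathbf s)\}$. We use the subgrid with spacing $h=\lceil(n/N)^{1/2}\rceil n^{-1/2}\asymp N^{-1/2}$. For a function $X$ on this subgrid and $\mathbf e=(1,0)^{\mathrm T}$, define
$$\Delta X(\mathbf s)=X(\mathbf s+h\mathbf e)-2X(\mathbf s)+X(\mathbf s-h\mathbf e),\qquad \sigma_h^2=\mathrm{var}\{\Delta Z(\mathbf s)\}=6-8\rho(h)+2\rho(2h).$$
Let $J=\lceil\exp\{(\log N)^{1/2}\}\rceil$ and $\epsilon_N=J^3N^{-1/2}=N^{-1/2+o(1)}$. Divide the domain into $J^2$ equal squares. A *block* $B$ is the set of subgrid sites in one square at which $\Delta$ is defined, and $\mathrm{av}_B$ denotes the average over $B$. For a candidate pair $(\tilde\mu,\tilde\sigma)$, put
$$Q_B(\tilde\mu)=\mathrm{av}_B\big\{\Delta F_{\tilde\mu}^{-1}(\widehat U)\big\}^2,\qquad D(\tilde\mu,\tilde\sigma)=\max_B\big|Q_B(\tilde\mu)/\tilde\sigma^2-1\big|,$$
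with $D=\infty$ if $\widehat U$ takes the value 0 or 1. We call the pair *admissible* if $D(\tilde\mu,\tilde\sigma)\le\epsilon_N$. An admissible candidate makes the transformed map equally rough in all blocks.

**Proposition 3.** Let $\mathcal M$ be a tight family of distributions and let $\delta>0$. There is a constant $L$ such that, for large $N$, all $\mu\in\mathcal M$ and all $G$, the following holds with probability at least $1-\delta$. The true pair $(\mu,\sigma_h)$ is admissible. Moreover, there is an interval $I\subset[-L,L]$ of length at least $1/L$ such that every admissible pair with $\tilde\mu\in\mathcal M$ satisfies
$$\sup_{x\in I}|F_{\tilde\mu}(ax+t)-F_\mu(x)|\le L\epsilon_N,\tag{2}$$
where $a=\tilde\sigma/\sigma_h\in[1/L,L]$ and $t$ is some number in $[-L,L]$.

No smoothness of $G$ is required. It remains to extrapolate from $I$ to the whole line, and the cost of this step depends on the tails of the factor.

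### 3.2 Minimax rates for different factors

In this subsection $\rho$ is known. Let $\mathcal M$ consist of all distributions with $\mathrm{pr}(|V_0|>v)\le H(v)$ for $v>0$, where $H$ is one of the envelopes below. Choose any $\widehat\mu\in\mathcal M$ for which $(\widehat\mu,\sigma_h)$ is admissible, or an arbitrary element if there is none. Our estimator is $C_{\widehat\mu}$. The ranks take finitely many values, so measurability is automatic.

The minimax error $R_{m,n}$ is the infimum of all $r$ for which some estimator $\widehat C$ satisfies
$$\sup_{\mu\in\mathcal M,\,G}\mathrm{pr}\big(\|\widehat C-C_\mu\|_\infty>r\big)\le1/4.$$
The following proposition is our main result.

**Proposition 4.** Let $\kappa_N=\log N/\log\log N$, and fix $M,\theta,\beta>0$ and $K\ge1$. The minimax error is as follows.

| Factor | Envelope $H(v)$ | Minimax error |
|---|---|---|
| Bounded | $1(v<M)$ | $R_{m,n}=N^{-1/4+o(1)}$ |
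| Weibull, $\alpha>2$ | $K\exp(-\theta v^\alpha)$ | $R_{m,n}=N^{-(\alpha-2)/(4\alpha-4)+o(1)}$ |
| Weibull, $\alpha=2$ | $K\exp(-\theta v^2)$ | $-\log R_{m,n}\asymp\kappa_N$ |
| Weibull, $0<\alpha<2$ | $K\exp(-\theta v^\alpha)$ | $-\log R_{m,n}\sim\theta(2\kappa_N)^{\alpha/2}$ |
| Pareto | $Kv^{-\beta}$ | $R_{m,n}\asymp\kappa_N^{-\beta/2}$ |

The estimator $C_{\widehat\mu}$ attains each upper bound with probability tending to one, uniformly in $\mu$ and $G$.

The Weibull shape thus has two critical values. Tail dependence disappears above $\alpha=1$ (Krupskii et al., 2018, Proposition 1), while polynomial rates appear only above $\alpha=2$. The last two rows have a common explanation. The data resolve the factor distribution out to the level $(2\kappa_N)^{1/2}$, and mass placed beyond this level can be hidden.

*Remark 2.* If $G$ is known, a record can be simulated, and Proposition 4 holds with $N=n$ for the map alone. The lower bounds then hold for any arrangement of the $n$ sites in the square; see Case 1 of Lemma 1 in the Appendix.

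### 3.3 The exponential factor model

Let $V_0=V_1-V_2$ with independent $V_j\sim\mathrm{Exp}(\theta_j)$. Suppose that $(\theta_1,\theta_2,\theta_Z,\nu)$ is unknown and lies in a compact box in $(0,\infty)^3\times(0,2)$. An admissible pair within this family gives $\widehat\theta_1$, $\widehat\theta_2$ and $\widehat\sigma_h$. Repeating the procedure with spacing $2h$ gives $\widehat\sigma_{2h}$. We then choose $(\widehat\theta_Z,\widehat\nu)$ in the box to minimize $\max_{j=1,2}|\log\sigma_{jh}(\theta_Z,\nu)-\log\widehat\sigma_{jh}|$.

**Proposition 5.** All four estimators have error $O_p(\epsilon_N\log N)=N^{-1/2+o_p(1)}$, uniformly in $\theta_1$, $\theta_2$ and $G$. No estimator of $\theta_1$ or $\theta_2$ has error $o_p(N^{-1/2})$ uniformly in these parameters and $G$.

The tail dependence coefficients of this model are $2\Phi[-\theta_j\{(1-\rho)/2\}^{1/2}]$, $j=1,2$. Both are therefore estimated at nearly the parametric rate, from a map that need not contain any extreme value.

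## 4 Discussion

Replicates of the field are not necessary for consistent estimation of a spatial factor copula. One map identifies it once the margin is known, and a single station can supply the margin.

The slow rates for heavy tails quantify the price. They also show that the fast rate in Proposition 5 rests on the parametric form of the factor. Our arguments use a common margin and the absence of a nugget effect, and the estimator is a theoretical construction that we have not implemented. We have not determined the $N^{o(1)}$ factors, the constant for $\alpha=2$, or the nonparametric rates when $\rho$ is unknown.

## Appendix

### Preliminaries

The letters $L$ and $c$ denote positive constants that may change from line to line. The spectral density $\hat\rho$ of $Z$ is an isotropic stable density. It is continuous, positive, and asymptotic to a multiple of $|\xi|^{-2-\nu}$ (Blumenthal and Getoor, 1960). Hence $\hat\rho(\xi)\asymp(1+|\xi|)^{-2-\nu}$. We use three properties of $Z$.

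First, if $\Sigma$ is the correlation matrix of any distinct sites in the square, its entrywise powers satisfy
$$\Sigma^{\circ j}\le L(1+j)\Sigma,\qquad j=0,1,\ldots,\tag{3}$$
in the positive semidefinite order. For $j\ge1$, the spectral density of $\rho^j$ is
$$j^{-2/\nu}\hat\rho(j^{-1/\nu}\xi)\le Lj(j^{1/\nu}+|\xi|)^{-2-\nu}\le Lj\hat\rho(\xi).$$
For $j=0$, take a smooth compactly supported function $g$ equal to one on the square. Since $\int|\hat g|^2/\hat\rho<\infty$, constants belong to the Cameron–Martin space of $Z$, which gives (3).

Second, $\sigma_h^2\sim\theta_Z(8-2^{\nu+1})h^\nu$. The spectral density of $\Delta Z$ on $h\mathbb Z^2$, at $\xi\in[-\pi,\pi]^2$, is at most
$$Lh^\nu|\xi|^4\sum_{k\in\mathbb Z^2}|\xi+2\pi k|^{-2-\nu}\le L\sigma_h^2.$$
The covariance matrices of $\Delta Z/\sigma_h$ therefore have bounded operator norm. For any finite set $B$ of lattice sites, it follows that
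$$\mathrm E\{\mathrm{av}_B(\Delta Z)^2/\sigma_h^2-1\}^2\le L/|B|.\tag{4}$$

Third, the paths of $Z$ are Hölder continuous of order $\nu/3$ by Kolmogorov's criterion. By a union bound, all increments between neighboring lattice sites in the square are at most $\sigma_h\log(1/h)$ with probability $1-O(h)$.

### Proof of Proposition 1

Take $G_1=F_{\mu_1}\circ F_{\mu_0}^{-1}\circ G_0$. Under both models, $Y$ is the same function of $W$. By the Cameron–Martin theorem, the distribution of $Z+v$ is equivalent to that of $Z$ for every $v$, and so is any mixture over $v$. $\Box$

### Proof of Proposition 2

We observe $U=G(Y)$. Let $h=2^{-j}\to0$, and let $B$ be the set of lattice sites in a fixed dyadic square whose closure lies in the open set. By (4) and the Borel–Cantelli lemma, almost surely and for all such squares,
$$\mathrm{av}_B(\Delta Z)^2/\sigma_h^2\to1,\qquad \Delta U=f_\mu(W)\Delta Z+O(\sigma_h^2\log^2h).$$
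The limit points of $\mathrm{av}_B(\Delta U)^2/\sigma_h^2$ thus lie between the extremes of $f_\mu(W)^2>0$ on the square. The exponent of $h$ in $\mathrm{av}_B(\Delta U)^2$ gives $\nu$. Shrinking the square to a point $\mathbf s$ then gives $q\{U(\mathbf s)\}$, where
$$q(u)=\theta_Z^{1/2}f_\mu\{F_\mu^{-1}(u)\}.$$
The path is continuous and not constant on any ball, so we know $q$ on an interval. Since $F_\mu$ is entire and $f_\mu>0$, the function $q$ is real analytic on $(0,1)$ and is determined there. Finally, $1/q$ is the derivative of the quantile function of $W(\mathbf s)/\theta_Z^{1/2}$.

If $\theta_Z$ is known, division of characteristic functions gives $\mu$ up to translation. If $\mu$ has no Gaussian component, the same division shows that $1/\theta_Z$ is the largest variance of a Gaussian component of $W(\mathbf s)/\theta_Z^{1/2}$. So $\theta_Z$ is determined as well.

The characteristic function of a nonnegative variable extends to a bounded, nonzero holomorphic function on the upper half-plane. Its log-modulus is therefore integrable against $(1+\xi^2)^{-1}\mathrm d\xi$. The same then holds for $V_1-V_2$, whereas a Gaussian component would make this integral $-\infty$. $\Box$

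### Proof of Proposition 3

Write $\sigma=\sigma_h\asymp N^{-\nu/4}$ and $\omega=\sigma\log N$. Note that $\sigma N^{1/2}\to\infty$ and $|B|\asymp N/J^2$.

*Step 1: a good event.* With probability at least $1-\delta/2$, uniformly over $\mathcal M$, the map has the following properties:

- $\sup|W|\le L$, and the range of $W$ on the union of the blocks has length at least $1/L$;
- the Hölder constant of $W$ is at most $L$, and increments between neighbors are at most $\omega$;
- at most $LN^2\omega$ pairs of subgrid sites satisfy $|U(\mathbf s)-U(\mathbf s')|\le2\omega$.

For the last property, tightness bounds $f_\mu$ below on compact sets, so such pairs have $|Z(\mathbf s)-Z(\mathbf s')|\le L\omega$. This has probability at most $L\omega|\mathbf s-\mathbf s'|^{-\nu/2}$. We sum over pairs and apply Markov's inequality.

Let $e(u)$ be the empirical distribution function of $U_i=G(Y_i)$ minus $u$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|e\|_\infty\le LN^{-1/2}$ with probability at least $1-\delta/4$.

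*Step 2: the true pair is admissible.* Put $X=F_\mu^{-1}(\widehat U)$. On the above events, Taylor's formula gives $X=W+\zeta+O(1/N)$, where
$$\zeta(\mathbf s)=\frac1m\sum_{i=1}^m\varphi_{\mathbf s}(U_i),\qquad\varphi_{\mathbf s}(u)=\frac{1\{u\le U(\mathbf s)\}-U(\mathbf s)}{f_\mu\{W(\mathbf s)\}}.$$
Given the map, the summands are independent and centered. Also,
$$|\Delta\varphi_{\mathbf s}(u)|\le L\omega+L\,1\{|u-U(\mathbf s)|\le\omega\},\qquad|\Delta Z|\le2\omega.$$
Let $P_B$ count the pairs in $B$ with $|U(\mathbf s)-U(\mathbf s')|\le2\omega$. Conditionally on a map with the properties in Step 1,
$$\mathrm E\,\mathrm{av}_B(\Delta\zeta)^2\le\frac{L\omega}m,\qquad\mathrm E\{\mathrm{av}_B(\Delta Z\,\Delta\zeta)\}^2\le\frac{L\omega^2}m\Big(\omega^2+\frac{\omega P_B}{|B|^2}\Big).$$
Summed over the blocks, these bounds are at most $LJ^2\omega/N$ and $LJ^4\omega^4/N$. Together with (4), and the Cauchy–Schwarz inequality for the $O(1/N)$ remainder, this gives
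$$D(\mu,\sigma)=O_p\Big\{\frac{J^2\log^2N}{N^{1/2}}+\frac{J^2\log N}{N\sigma}\Big\}=o_p(\epsilon_N).$$
The rest of the proof is deterministic, on the intersection of these events.

*Step 3: admissible transformations are nearly affine.* Let $I$ be the smallest interval containing all values of $X$ used in the criterion. It is bounded and has length bounded below. Increments of $X$ between neighbors are at most $2\omega$.

For an admissible pair, let $T=F_{\tilde\mu}^{-1}\circ F_\mu$. Every Gaussian mixture satisfies $|f_\mu(x+\mathrm iy)|\le e^{y^2/2}$. By tightness and the inverse function theorem, $T$ is holomorphic and bounded on a fixed complex neighborhood of $[-L,L]$, and $T'\asymp1$ on this interval. These bounds are uniform in $\mu,\tilde\mu\in\mathcal M$.

Write $\|\cdot\|$ for the supremum over $I$. Since $\Delta T(X)=T'(X)\Delta X+O(\|T''\|\omega^2)$, the intermediate value theorem gives $x_B\in[\min_BX,\max_BX]$ with
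$$Q_B(\tilde\mu)=T'(x_B)^2Q_B(\mu)+O(\|T''\|\omega^3).$$
Both pairs are admissible and $\omega^3/\sigma^2=\sigma\log^3N\to0$. Hence $a=\tilde\sigma/\sigma\asymp1$ and
$$|T'(x_B)-a|\le L\epsilon_N+L\|T''\|\sigma\log^3N.\tag{5}$$
The subgrid is connected, and $X$ oscillates by at most $LJ^{-\nu/3}$ on each block. So every point of $I$ is within $LJ^{-\nu/3}$ of some $x_B$.

Let $\ell=\lceil\log^2N\rceil$. By Bernstein's approximation theorem for analytic functions, there is a polynomial $P$ of degree $\ell$ with $\|P-(T'-a)\|+\|P'-T''\|\le Le^{-c\ell}$. Markov's inequality for polynomials gives $\|P'\|\le2\ell^2\|P\|/|I|$; see DeVore and Lorentz (1993) for both results. From (5),
$$\|P\|\le L\epsilon_N+L\big(\sigma\log^3N+J^{-\nu/3}\big)\ell^2\|P\|.$$
The coefficient of $\|P\|$ on the right tends to zero. Thus $\|T'-a\|\le L\epsilon_N$, and $T(x)=ax+t+O(\epsilon_N)$ on $I$ for some bounded $t$. As $F_{\tilde\mu}\circ T=F_\mu$ and $f_{\tilde\mu}\le1$, this proves (2). $\Box$

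### Proof of Proposition 4: upper bounds

We work on the event of Proposition 3, where (2) holds for $\widehat\mu$ with $a=1$. Translate $\widehat\mu$ by $-t$, and then translate both distributions so that $I$ is centered at zero. The copulas are unchanged. The difference $S$ of the two factor distribution functions satisfies
$$|S|\le1,\qquad|S(v)|\le H(|v|-L)\ \ (|v|>L),\qquad|\phi*S|\le L\epsilon_N\ \text{ on }[-c,c].$$

Let $\phi_\tau$ be the $N(0,\tau^2)$ density. By (3) with $j=0$, there is a fixed $\tau\in(0,1]$ such that $Z(\mathbf t_j)=\tau Z_0+Z_j'$, with $Z_0$ standard normal and independent of $(Z_j')$. Conditioning on $(Z_j')$ shows that the two joint distribution functions of $W$, and hence their margins, differ by at most $\|\phi_\tau*S\|_\infty$. Copulas are 1-Lipschitz in each argument, so
$$\|C_{\widehat\mu}-C_\mu\|_\infty\le(p+1)\|\phi_\tau*S\|_\infty.\tag{6}$$

We need one fact about power series. Suppose that $\Lambda(z)=\sum\lambda_jz^j$ satisfies $|\lambda_j|\le L^{j+1}j^{-\gamma j}$ for some $\gamma>0$, and that $|\Lambda|\le L\epsilon_N$ on $[-c,c]$. Then
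$$\max_{j<\ell}|\lambda_j|\le N^{-1/2+o(1)},\qquad\ell=\lceil\kappa_N/(2\gamma)\rceil.\tag{7}$$
Indeed, $\ell^{-\gamma\ell}=N^{-1/2+o(1)}$ and $L^\ell=N^{o(1)}$. The series truncated before degree $\ell$ is therefore at most $N^{-1/2+o(1)}$ on $[-c,c]$. The coefficients of a polynomial of degree less than $\ell$ are at most $L^\ell$ times its supremum on this interval, which gives (7).

*Case 1: $2<\alpha\le\infty$, where $\alpha=\infty$ denotes bounded factors.* Take $\Lambda=(\phi*S)/\phi$, so that
$$j!\,\lambda_j=\int v^je^{-v^2/2}S(v)\,\mathrm dv.$$
Since $\int|v|^j|S|\le L^{j+1}j^{j/\alpha}$, (7) applies with $\gamma=1-1/\alpha>1/2$.

By Cauchy's estimate on $|v|=j^{1/2}$, the $j$th Taylor coefficient of $v\mapsto\phi_\tau(x-v)e^{v^2/2}$ is at most $L^{j+1}j^{-j/2}$, uniformly in real $x$. Termwise integration against $e^{-v^2/2}S(v)$ is justified because $\alpha>2$. Splitting the resulting sum at $\ell$, we obtain
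$$\|\phi_\tau*S\|_\infty\le\sum_jL^{j+1}j^{j/2}|\lambda_j|\le\ell^{\ell/2}N^{-1/2+o(1)}=N^{-1/2+1/(4\gamma)+o(1)}.$$
The exponent is $-(\alpha-2)/(4\alpha-4)$, or $-1/4$ when $\alpha=\infty$.

*Case 2: $\alpha\le2$ and Pareto tails.* The orthonormal Hermite functions $\psi_j$ have the generating function
$$\sum_j\psi_j(v)\frac{z^j}{(j!)^{1/2}}=\pi^{-1/4}\exp(-v^2/2+\sqrt2\,vz-z^2/2),$$
which is the kernel of Bargmann (1961). Convolve it in $v$ with $\phi_\tau$, where $0\le\tau\le1$ and $\tau=0$ means no convolution. A Gaussian integral shows that the modulus at the point $x$ is at most
$$\exp\Big\{\frac{|z|^2}2-\frac{(\mathrm{Re}\,z-x/\sqrt2)^2+\tau^2(\mathrm{Im}\,z)^2}{1+\tau^2}\Big\}.$$
Cauchy's estimate on $|z|=j^{1/2}$ and Stirling's formula give
$$|\psi_j(x)|\le L(j+1)^{1/4}\exp\{-(|x|-\sqrt{2j})_+^2/2\},\tag{8}$$
$$|\phi_\tau*\psi_j(x)|\le L(j+1)^{1/4}\exp\{-\tau^2(|x|-\sqrt{2j})^2/4\}.\tag{9}$$
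Put $S_j=\int S\psi_j$. Then $|S_j|\le L(j+1)$ by (8), and
$$\sum_jS_j\frac{z^j}{(j!)^{1/2}}=\pi^{-1/4}(2\pi)^{1/2}e^{z^2/2}(\phi*S)(\sqrt2z).\tag{10}$$

Fix $0<\eta<1/3$ and let $k=\lfloor(1-\eta)\kappa_N\rfloor$. Applying (7) to (10) with $\gamma=1/2$ gives, for $j<k$,
$$|S_j|\le(k!)^{1/2}N^{-1/2+o(1)}=N^{-\eta/2+o(1)}.$$
The Hermite expansion of $\phi_\tau(x-\cdot)$ converges in $L^1$ by (8) and (9). Hence $\phi_\tau*S(x)=\sum_jS_j\,\phi_\tau*\psi_j(x)$. For $|x|\le(1-\eta)\sqrt{2k}$, this is bounded in absolute value by
$$N^{-\eta/2+o(1)}+L\sum_{j\ge k}(j+1)^{5/4}e^{-\tau^2\eta^2j/2}.$$
For larger $|x|$, the tail bound on $S$ gives
$$|\phi_\tau*S(x)|\le H\{(1-2\eta)\sqrt{2k}-L\}+2e^{-\eta^2k}.$$
Therefore, for large $N$,
$$\|\phi_\tau*S\|_\infty\le H\{(1-3\eta)(2\kappa_N)^{1/2}\}+e^{-c\kappa_N},$$
where $c$ depends only on $\eta$ and $\tau$. With (6), this proves the upper bounds in the last three rows. In both cases, $\delta$ affects only how large $N$ must be, so the bounds hold with probability tending to one. $\Box$

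### Proof of Proposition 4: lower bounds

We write $F_i=F_{\mu_i}$ and $f_i=f_{\mu_i}$.

**Lemma 1.** Let $\mu_0$ and $\mu_1$ depend on $N$, belong to a tight family, and have total variation distance tending to zero. Suppose that $|F_1-F_0|+|f_1-f_0|=o(N^{-1/2})$ uniformly on bounded sets. Then there are margins $G_0$ and $G_1$ such that, for large $N$, the distributions of the data under $(\mu_0,G_0)$ and $(\mu_1,G_1)$ are within $1/4$ in total variation.

*Proof.* Couple the two fields $W$ so that they agree with probability $1-o(1)$. Choose $R$ with $\mathrm{pr}(\sup|W|>R)\le1/10$ throughout the family. Let $\chi$ be a smooth compactly supported function equal to one on $[-R,R]$.

*Case 1: $n\le m$.* Take any $G_0=G_1$, so that the records have the same distribution. Put $g(x)=\chi(x)[F_0^{-1}\{F_1(x)\}-x]$. Then $\|g\|_\infty+\|g'\|_\infty=o(n^{-1/2})$. Outside an event of probability $1/10+o(1)$, the two maps are the same function of $W$ and of $W+g(W)$, respectively.

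Condition on $V_0=v$, replace $g$ by $g(\cdot+v)$, and let $\mathbf Z\sim N(\mathbf 0,\Sigma)$ collect the $n$ sites. Gaussian integration by parts gives $\mathrm E\{g(\mathbf Z)^{\mathrm T}\Sigma^{-1}\mathbf Z\}=\sum_j\mathrm Eg'(Z_j)$. By a change of variables, the Kullback–Leibler divergence of $\mathbf Z+g(\mathbf Z)$ from $\mathbf Z$ is therefore
$$\tfrac12\,\mathrm E\{g(\mathbf Z)^{\mathrm T}\Sigma^{-1}g(\mathbf Z)\}+\sum_{j=1}^n\mathrm E\big[g'(Z_j)-\log\{1+g'(Z_j)\}\big].$$
The sum is at most $n\|g'\|_\infty^2$. If $g_j$ are the coefficients of $g$ in the Hermite polynomials orthonormal for $\phi$, then (3) yields
$$\mathrm E\{g(\mathbf Z)g(\mathbf Z)^{\mathrm T}\}=\sum_jg_j^2\Sigma^{\circ j}\le L\sum_j(1+j)g_j^2\,\Sigma\le L\big(\|g\|_\infty^2+\|g'\|_\infty^2\big)\Sigma.$$
The divergence is thus $o(1)$, uniformly in $v$, and Pinsker's inequality finishes this case.

*Case 2: $m<n$.* Take $G_0=F_0$ and $G_1=F_0+\chi(F_1-F_0)$, which is a strictly increasing distribution function for large $N$. Both maps equal $W$ when $\sup|W|\le R$. The chi-squared divergence of $G_1$ from $G_0$ is $o(1/m)$, so the total variation distance between the records tends to zero. $\Box$

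For any pair in $\mathcal M$ that satisfies Lemma 1, Le Cam's two-point argument gives $R_{m,n}\ge\|C_{\mu_1}-C_{\mu_0}\|_\infty/2$. We construct such pairs from a signed measure $\mathrm dS$ of total mass zero and vanishing total variation. Let $\mu_1$ and $\mu_0$ be its positive and negative parts, each completed to a probability measure by an atom at zero. Then $F_1-F_0=\phi*S$.

It suffices to separate the bivariate copulas at $\mathbf t_1$ and $\mathbf t_2$. Let $r\in(0,1)$ be the correlation of $Z$ at these sites and let $y_0=\{(1-r)/(1+r)\}^{1/2}$. By Owen (1956),
$$\Omega(x):=\mathrm{pr}\{Z(\mathbf t_1)\le x<Z(\mathbf t_2)\}=\frac1\pi\int_0^{y_0}\frac{e^{-x^2(1+y^2)/2}}{1+y^2}\,\mathrm dy.$$
The bivariate copula of $\mu_i$ takes the value $F_i(x)-\Omega*\mu_i(x)$ at $\{F_i(x),F_i(x)\}$. By the Lipschitz property, for every $x$,
$$\|C_{\mu_1}-C_{\mu_0}\|_\infty\ge\Big|\int\Omega(x-v)\,\mathrm dS(v)\Big|-3|\phi*S(x)|.\tag{11}$$
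Fix $\eta>0$.

*Case 1: $2\le\alpha\le\infty$.* Let $\gamma=1-1/\alpha$ and $k=\lceil(1+\eta)\kappa_N/(4\gamma)\rceil$. Put $b=k^{2/\alpha-1}$, or $b=M^2/(k+1)$ for bounded factors. Define
$$\Pi(x)=(x-1)^k(x-e^{b/2})=\sum_{j=0}^{k+1}\Pi_jx^j,\qquad\mathrm dS=\frac A2\sum_{j=0}^{k+1}\Pi_je^{jb/2}\big(\delta_{\sqrt{jb}}+\delta_{-\sqrt{jb}}\big),$$
where $\delta_v$ is the unit mass at $v$. For all $\lambda$,
$$\int e^{(\lambda-1/2)v^2}\,\mathrm dS(v)=A\,\Pi(e^{\lambda b}).\tag{12}$$
Taking $\lambda=1/2$ shows that the total mass is zero. The support has radius $v_k=\{(k+1)b\}^{1/2}\le Lk^{1/\alpha}$, and the total variation is at most $AL^k$. With $A=e^{-L_0k}$ and $L_0$ a sufficiently large constant, both $\mu_0$ and $\mu_1$ belong to $\mathcal M$.

The right side of (12) has a zero of order $k$ at $\lambda=0$. Together with symmetry, this shows that $\int v^je^{-v^2/2}\mathrm dS(v)=0$ for $j<2k$. Hence, for $|x|\le R$,
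$$|f_1(x)-f_0(x)|\le\sum_{j\ge2k}\frac{(Rv_k)^j}{j!}\le e^{-2\gamma k\log k+O(k)}=N^{-(1+\eta)/2+o(1)}.$$
Also $F_0(0)=F_1(0)=1/2$ by symmetry, so Lemma 1 applies.

Now use (11) at $x=0$ and (12) with $\lambda=-y^2/2$. Since $\Pi$ has constant sign on $(0,1)$,
$$\|C_{\mu_1}-C_{\mu_0}\|_\infty\ge\frac A\pi\int_0^{y_0}\frac{|\Pi(e^{-y^2b/2})|}{1+y^2}\,\mathrm dy\ge A(cb)^{k+1}=e^{-(1-2/\alpha)k\log k-O(k)}.$$
For $\alpha>2$ this is $N^{-(1+\eta)(1-2/\alpha)/(4\gamma)+o(1)}$, and for $\alpha=2$ it is $e^{-O(\kappa_N)}$. As $\eta$ is arbitrary, the first three rows follow.

*Case 2: $\alpha<2$ and Pareto tails.* Let $k=\lceil(1+\eta)\kappa_N\rceil$, $x_0=(1+\eta)\sqrt{2k}+1$ and $w=H(x_0+1)/2$. Define
$$S^*=\tfrac12\big(1_{[x_0-1,x_0)}-1_{[x_0,x_0+1)}\big),\qquad P=\sum_{j<k}\Big(\int S^*\psi_j\Big)\psi_j,\qquad S=w(S^*-P).$$
By (8) and the identity $\psi_j'=(j/2)^{1/2}\psi_{j-1}-\{(j+1)/2\}^{1/2}\psi_{j+1}$, for large $k$,
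$$|P(v)|+|P'(v)|\le e^{-\eta^2k/2}\exp\{-(|v|-\sqrt{2k})_+^2/2\}.$$
The positive and negative parts of $\mathrm dS$ therefore each have mass at most $2w=H(x_0+1)$. For $v\ge x_0+1$, their mass outside $[-v,v]$ is at most $e^{-cv^2}\le H(v)$. Thus $\mu_0,\mu_1\in\mathcal M$.

By construction, $S_j=0$ for $j<k$. It follows from (10) that $\phi*S$ is at most $L^k(k!)^{-1/2}=N^{-(1+\eta)/2+o(1)}$ on any fixed complex disc. The same holds for its derivative, so Lemma 1 applies.

Finally, $\phi*S^*(x_0)=0$ by antisymmetry, and $\mathrm dS^*=\frac12\delta_{x_0-1}-\delta_{x_0}+\frac12\delta_{x_0+1}$. Inequality (11) at $x_0$ gives
$$\|C_{\mu_1}-C_{\mu_0}\|_\infty\ge w\{\Omega(0)-\Omega(1)-o(1)\}\ge c\,H(x_0+1).$$
Since $x_0\sim(1+\eta)^{3/2}(2\kappa_N)^{1/2}$ and $\eta$ is arbitrary, the last two rows follow. $\Box$

### Proof of Proposition 5

The function $x\mapsto F_\mu(ax+t)$ is the distribution function of $\{W(\mathbf s)-t\}/a$, whose characteristic function is
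$$\frac{\exp(-\mathrm ia_0\xi-a_1\xi^2/2)}{(1-\mathrm i\xi/a_2)(1+\mathrm i\xi/a_3)},\qquad(a_0,a_1,a_2,a_3)=(t/a,\,a^{-2},\,a\theta_1,\,a\theta_2).$$
This is a smooth invertible reparameterization, and the characteristic function determines $(a_0,\ldots,a_3)$. Its four logarithmic derivatives are nonzero multiples of $\xi$, $\xi^2$, $\xi/(\xi+\mathrm ia_2)$ and $\xi/(\xi-\mathrm ia_3)$, which are linearly independent.

The distribution function and its parameter derivatives are entire in $x$. For any fixed interval $I_0$, the map from $(\theta_1,\theta_2,a,t)$ to $F_\mu(a\,\cdot+t)\in C(I_0)$ is therefore injective and has an injective derivative. It is continuously differentiable, and hence bi-Lipschitz on compact boxes. The interval $I$ in (2) contains one of finitely many fixed intervals, so
$$|\widehat\theta_1-\theta_1|+|\widehat\theta_2-\theta_2|+|\widehat\sigma_h/\sigma_h-1|=O_p(\epsilon_N).$$
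The proof of Proposition 3 applies unchanged with spacing $2h$. The values of $\log\sigma_h$ and $\log\sigma_{2h}$ at $(\widehat\theta_Z,\widehat\nu)$ are thus within $O_p(\epsilon_N)$ of the true ones. Moreover,
$$\log\sigma_h^2=\log\theta_Z+\log(8-2^{\nu+1})+\nu\log h+\varrho_h(\theta_Z,\nu),$$
where the gradient of $\varrho_h$ is $O(h^c)$ on the box. Let $d=|\widehat\theta_Z-\theta_Z|+|\widehat\nu-\nu|$. Subtracting the equations for $h$ and $2h$ gives $|\widehat\nu-\nu|\le O_p(\epsilon_N)+Lh^cd$. The equation for $h$ then gives
$$d\le O_p(\epsilon_N)+L|\widehat\nu-\nu|\log N+Lh^cd.$$
Hence $d=O_p(\epsilon_N\log N)$.

For the lower bound, any two values of $\theta_1$, or of $\theta_2$, at distance $o(N^{-1/2})$ satisfy the conditions of Lemma 1. Le Cam's two-point argument completes the proof. $\Box$
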